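# Tree-aggregated compositional regression from sequencing counts: an exact condition on library sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-aggregated regression seeks the subtrees on which a log-contrast coefficient is constant. Microbiome compositions are observed through sequencing reads, whose error on the log scale is neither centered nor independent of the composition. We study multinomial reads whose number is drawn, independently of the subject, from a fixed distribution. The log-ratios are sub-Gaussian with nonsingular covariance and otherwise unspecified, and the regression errors are conditionally centered and sub-Gaussian. For a fixed tree that is not a star, and log-normal multiplicative error with known, possibly zero, covariance, we prove that the groups can be recovered uniformly at separation of order $n^{-1/2}$ if and only if the library size $N$ satisfies

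$$\sum_{k\ge1}k^{-3/2}\sqrt{-\log P(N\ge k)}<\infty .$$

Log-normal library sizes satisfy this condition whatever their mean. Poisson and negative binomial library sizes never do, and bounded library sizes leave the groups unidentified. Our estimator needs no pseudocount and no lower bound on abundances. For growing trees, we obtain finite-sample recovery under curvature and separation conditions when the library-size distribution is known and has a polynomial tail. Most counts may then be zero.

## 1 Introduction

The log-contrast model relates an outcome to the logarithms of a vector of proportions (Aitchison and Bacon-Shone, 1984). When the components are the leaves of a taxonomy, one can ask at which level an association is shared (Yan and Bien, 2021; Bien et al., 2021). Li and Wang (2026) observed that measurement error can split a shared association into spurious smaller ones. They asked when the latent subtree groups can still be recovered, and gave sufficient conditions for their corrected estimator, TARCO.

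Their analysis, like those of Loh and Wainwright (2012) and Datta and Zou (2017), uses covariate errors that are independent of the true covariates. Read sampling does not produce such errors. With a fixed number of reads, every statistic has an expectation that is polynomial in the composition, so none is unbiased for a log-ratio. Zeros are usually replaced by a pseudocount. The closest earlier theory is that of Shi, Zhou and Zhang (2022), who model the counts and reduce the bias by shifting them. With $n$ subjects and $p$ taxa, their guarantees require abundances of order $1/p$ and mean depth at least of order $p\log(np)$. We ask whether the groups can be recovered at the parametric rate when subjects are added but sequencing does not become deeper.

For a fixed tree we answer this question for every library-size distribution, under the assumptions of Sections 2.2 and 3.1. The answer depends only on the upper tail, through the series in the abstract. When the series converges, we screen subjects with a sequence of abundance tests and use the deeper libraries to correct the shallower ones. When it diverges, we show that no informative unbiased estimating equation exists, and deduce a lower bound for all procedures. A second estimator covers $p\gg n$ under a stronger tail condition.

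Several ingredients are known. Waiting times give unbiased estimates of log-probabilities (DeGroot, 1959; van Opheusden et al., 2020). Telescoping corrections are used by Giles (2008) and Rhee and Glynn (2015), and unbiased corrections for normal error by Stefanski (1989). Lee, Baćak and Kennedy (2025) and Lee and Kennedy (2026) estimate binomial mixing densities with unequal numbers of trials. The preprint *Replication counts* (2027) improves Wasserstein rates by pairing long records with their prefixes. The preprint *Consistent regression* (2026) obtains consistency, without a parametric rate, for regression involving latent Poisson log-rates. Our lower bound combines a tangent-space argument (van der Vaart, 1991) with the logarithmic-integral method of Paley, Wiener, Levinson and Beurling (see Koosis, 1988). To our knowledge the criterion, the screening scheme and the uniqueness result in Proposition 3 are new.

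Sections 2 and 3 give the method and the theory, and Section 4 discusses limitations. All proofs are in the Supplementary Material below.

## 2 Method

### 2.1 Model setup and tree groups

Let $X$ be a latent composition with $p$ positive parts, and let $Z_j=\log(X_j/X_p)$ for $j<p$. Write $\mathcal B=\{b\in\mathbb R^p:\mathbf 1^\top b=0\}$. In products with vectors or matrices of dimension $p-1$, we identify $b\in\mathcal B$ with its first $p-1$ coordinates. The model is

$$y=\alpha+\beta^\top Z+e,\qquad E(e\mid Z)=0,\qquad \beta\in\mathcal B. \tag{1}$$

The taxa are the leaves of a rooted tree whose internal nodes have at least two children. We assume that the tree is not a star, so some internal node differs from the root. Let $L_k$ be the set of leaves below node $k$.

Following Li and Wang (2026), the groups $\mathcal G(b)$ are the maximal sets $L_k$ on which $b$ is constant. They partition the leaves. The separation $\Delta(b)$ is the smallest nonzero range of $b$ over a set $L_k$, with $\Delta(0)=\infty$.

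### 2.2 Measurement error model

Multiplicative laboratory error turns $X$ into a composition $\widetilde X$ with log-ratios $\widetilde Z=Z+U$. The vector $U$ is independent of $(Z,e)$. Except in Section 3.4, $U\sim N(0,\Sigma_U)$, where $\Sigma_U$ is known and may be zero. Sequencing then gives

$$W\mid(Z,U,e,N)\sim\operatorname{Multinomial}(N,\widetilde X).$$

The library size $N$ has law $G$ and is independent of $(Z,U,e)$. We observe $n$ independent copies of $(y,W)$, and hence also $N=\mathbf 1^\top W$. Define

$$\bar G(k)=P(N\ge k),\qquad \Lambda(k)=-\log\bar G(k),\qquad J(G)=\sum_{k\ge1}k^{-3/2}\sqrt{\Lambda(k)} .$$

Since $\Lambda$ is nondecreasing, $J(G)$ is finite exactly when $\sum_m\{\Lambda(2^m)/2^m\}^{1/2}$ is finite. If $N$ is bounded, then $J(G)=\infty$.

### 2.3 Read sampling as multiplicative error

Arrange a subject's reads in uniformly random order. They can then be regarded as the first $N$ terms of an infinite sequence of independent draws from $\widetilde X$. Let $T_j$ be the position of the first read of taxon $j$ in this sequence. Generate independently the partial sums $\Gamma_1<\Gamma_2<\cdots$ of standard exponential variables, and put

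$$Y_j=\log(\Gamma_{T_p}/\Gamma_{T_j}),\qquad j<p .$$

**Lemma 1 (First arrivals).** *The vector $Y-\widetilde Z$ is independent of $(Z,U,e)$. Its coordinates are standard logistic, and its covariance is $\Sigma_R=(\pi^2/6)(I+\mathbf 1\mathbf 1^\top)$.*

An unlimited sequence of reads therefore follows the multiplicative error model of Li and Wang exactly. A finite library censors that sequence, and a zero count is the event $T_j>N$.

### 2.4 Corrected estimator

Inverse-probability weighting for the censoring can have infinite variance, because of subjects with very rare taxa. We remove such subjects by a screen whose average effect is to reweight the law of $Z$. Reweighting does not change $\beta$.

**Thresholds.** For $m\ge1$, let $n_m=\#\{i:N_i\ge2^{m+3}\}$ and

$$\ell_m=\log\frac{n}{n_m\vee1},\qquad \delta_m=\Big\{\frac{8(\ell_m+4m)}{2^m}\Big\}^{1/2},\qquad \rho_m=\sum_{l>m}\delta_l .$$

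Let $M$ be the first $m$ with $2^m\ge2p$ and $\rho_m^2\le1/(2p)$.

**Screening.** Deal each subject's reads cyclically into four streams. The subject passes test $m$ if every taxon has proportion at least $\rho_m^2$ among reads $2^m+1,\dots,2^{m+1}$ of stream 1. Let $S_m$ indicate that tests $M,\dots,m$ are all passed. Compute $T_j$ and $Y$ from stream 4, and set

$$I_m=S_m\,1\{\max_jT_j\le2^{m+1}\}\quad(m\ge M),\qquad I_{M-1}=0 .$$

**Correction.** Let $V_m,V_m',V_m''$ count the first $p-1$ taxa among the first $2^{m+1}$ reads of streams 1, 2 and 3. Put

$$A_m=V_m-V_m',\qquad B_m=A_m(V_m+V_m'-2V_m'')^\top,$$

$$\Psi_m=\begin{pmatrix}1&(Y-\Sigma_UA_m)^\top\\[2pt] Y-\Sigma_UA_m&\;YY^\top-\Sigma_R-\Sigma_U-YA_m^\top\Sigma_U-\Sigma_UA_mY^\top+\Sigma_UB_m\Sigma_U\end{pmatrix}.$$

The terms in $A_m$ and $B_m$ correct for the dependence of the screen on $U$. The matrix $\Xi_m=(I_m-I_{m-1})\Psi_m$ is observable whenever $N\ge2^{m+3}$. Write $\xi_m$ for its first column, and define

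$$(\widehat Q,\widehat q)=\sum_{m\ge M:\,n_m\ge1}\ \frac1{n_m}\sum_{i:\,N_i\ge2^{m+3}}(\Xi_{im},\,y_i\xi_{im}),\qquad \binom{\widehat\alpha}{\widehat\beta}=\widehat Q^{-1}\widehat q . \tag{2}$$

We complete $\widehat\beta$ by the zero-sum constraint, and set it to zero if $\widehat Q$ is singular. The estimator does not use $G$. As in Li and Wang (2026), $\widehat{\mathcal G}(\tau)$ consists of the maximal sets $L_k$ on which $\widehat\beta$ has range at most $\tau$.

The construction explains the series $J(G)$. A block of $2^m$ reads measures $\widetilde X_j^{1/2}$ to within a margin of order $\delta_m$, except on an event rarer than a library of that depth. The thresholds stay bounded as $n$ grows when these margins are summable.

## 3 Theoretical properties

### 3.1 Stochastic assumptions

For $\nu\ge1$, let $\mathcal P(\nu)$ be the set of laws satisfying (1) and

$$\max_j\|Z_j\|_{\psi_2}\le\nu,\qquad \operatorname{Cov}(Z)\succeq\nu^{-1}I,\qquad |\alpha|+\|\beta\|_1\le\nu,$$

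$$E\{\exp(te)\mid Z\}\le \exp(\nu^2t^2/2)\quad(t\in\mathbb R).$$

The two tail assumptions are those of Li and Wang. In particular, the conditional law of $e$ may depend on $Z$. The minimax probability of incorrect recovery at separation $\Delta$ is

$$R_n(\Delta;\nu)=\inf_{\widehat{\mathcal G}}\ \sup_{P\in\mathcal P(\nu):\,\Delta(\beta)\ge\Delta}P\{\widehat{\mathcal G}\ne\mathcal G(\beta)\}.$$

The infimum includes randomized procedures that know $G$, $\nu$ and $\Delta$.

### 3.2 Group recovery

**Theorem 2 (Exact condition on library sizes).** *Fix the tree, $\Sigma_U$ and $G$ in the model of Sections 2.1 and 2.2.*

*(i) Suppose $J(G)<\infty$. For every $\nu\ge1$ and $\varepsilon>0$ there is a constant $C$ such that, for all large $n$, the estimator (2) satisfies*

$$\sup_{P\in\mathcal P(\nu)}P\big(\|\widehat\beta-\beta\|_\infty>Cn^{-1/2}\big)\le\varepsilon .$$

*Moreover $R_n(5Cn^{-1/2};\nu)\le\varepsilon$, and $\widehat{\mathcal G}(2Cn^{-1/2})$ achieves this bound.*

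*(ii) Suppose $J(G)=\infty$. There is a $\nu$ such that, for every $L>0$,*

$$\liminf_{n\to\infty}R_n(Ln^{-1/2};\nu)\ge1/2 .$$

*(iii) If $N$ is unbounded, then $\beta$ is identified in every $\mathcal P(\nu)$. If $N$ is bounded, there are $\nu$ and $\Delta>0$ with $R_n(\Delta;\nu)\ge1/2$ for all $n$.*

The condition does not involve the tree or $\Sigma_U$. It classifies common library-size distributions as follows, with continuous laws rounded to integers.

| Library sizes | Groups identified | Parametric rate |
|---|---|---|
| Bounded, including rarefaction to a fixed depth | No | No |
| Poisson, geometric, negative binomial | Yes | No |
| $\Lambda(k)\asymp k/(\log k)^a$ with $a\le2$ | Yes | No |
| $\Lambda(k)\asymp k/(\log k)^a$ with $a>2$ | Yes | Yes |
| Log-normal, Pareto, Weibull with shape below one | Yes | Yes |

In particular, $O(n)$ reads in total suffice for the parametric rate.

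### 3.3 The obstruction under light tails

To estimate a weighted regression without bias, one needs unbiased estimates of a weight $F(Z)$ and of $F(Z)\beta^\top Z$. The next result shows that a divergent series rules out every weight.

**Proposition 3 (No unbiased weighted regression).** *Suppose $J(G)=\infty$ and $0\ne\beta\in\mathcal B$. Let $\phi_0,\phi_1$ be functions of $W$ such that*

$$\int \exp(-D\|z\|^2)\,E(\phi_0^2+\phi_1^2\mid Z=z)\,dz<\infty$$

*for some $D>0$. If $E(\phi_0\mid Z=z)=\beta^\top z\,E(\phi_1\mid Z=z)$ for almost every $z$, then $E(\phi_1\mid Z=z)=0$ for almost every $z$.*

As a consequence, the parametric rate fails near every logistic-normal design. Fix a nonsingular normal law for $Z$. Let $P_b$ be the law under which $y=b^\top Z+e$, with $e\sim N(0,1)$ independent of $Z$.

**Proposition 4 (Local lower bound).** *Suppose $J(G)=\infty$. Let $\beta,\theta\in\mathcal B$ with $\beta\neq0$, and let $\eta>0$. There is a bounded function $h$ of $(Z,y)$ with the following properties for all large $n$. The measure $P_n'=(1+n^{-1/2}h)P_\beta$ is a probability law satisfying (1) with coefficient $\beta$. The laws of the $n$ observations under $P_n'$ and $P_{\beta+\theta/\sqrt n}$ are within $\eta$ in total variation.*

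### 3.4 Extension to growing trees

The constant in Theorem 2(i) depends heavily on $p$. Under a polynomial tail no screening is needed, and the moment errors depend on $p$ only through $\log p$. Here $U$ need not be normal. It is centered with known covariance, $G$ is known, and for some $\nu\ge1$,

$$\max_j\|Z_j\|_{\psi_2},\ \max_j\|U_j\|_{\psi_2},\ \|y\|_{\psi_2}\le\nu,\qquad \bar G(k)\ge\nu^{-1}(1+k/p)^{-\nu}\quad(k\ge1). \tag{3}$$

For any fixed $a\in(0,1)$, the tail $\bar G(k)=\{1+k/(ap)\}^{-2}$ is allowed when $\nu$ is large enough. Its mean is at most $ap$, so the expected fraction of zero counts is at least $1-a$.

Use a single stream of reads. Put $T_{jl}=\max(T_j,T_l,T_p)$ and use the censoring weights $w_{jl}=1\{N\ge T_{jl}\}/\bar G(T_{jl})$. Estimate the means of

$$w_{jl}Y_jY_l,\qquad w_{jj}Y_j,\qquad w_{jj}Y_jy,\qquad y$$

by medians of $\lceil 40\log p\rceil$ block means. These give plug-in estimates of $\operatorname{Cov}(Y)$ and $\operatorname{Cov}(Y,y)$. Let $\check Q$ be the first minus $\Sigma_R+\Sigma_U$, and let $\check q$ be the second.

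Following the matrix uncertainty selector of Rosenbaum and Tsybakov (2010), we impose approximate moment equations. Let $\check\beta$ have the fewest groups among all $b\in\mathcal B$ satisfying

$$\|b\|_1\le B,\qquad\|\check q-\check Qb\|_\infty\le(1+B)\epsilon_n ,$$

and set $\check\beta=0$ if there is no such $b$. Define

$$\kappa_K=\inf\big\{\operatorname{Var}(b^\top Z)/\|b\|_1^2:\ 0\ne b\in\mathcal B,\ |\mathcal G(b)|\le2K\big\}.$$

**Theorem 5 (Growing trees).** *Assume (1) and (3), with $|\mathcal G(\beta)|\le K$, $\|\beta\|_1\le B$ and $\kappa_K>0$. There is a constant $C_\nu$, depending only on $\nu$, for which the following holds. If $n\ge C_\nu\log p$ and $\epsilon_n=C_\nu\sqrt{\log p/n}$, then with probability at least $1-1/p$,*

$$\|\check Q-\operatorname{Cov}(Z)\|_{\max}\le\epsilon_n,\qquad\|\check q-\operatorname{Cov}(Z,y)\|_\infty\le\epsilon_n, \tag{4}$$

$$\|\check\beta-\beta\|_1\le r_n:=2(1+B)\epsilon_n/\kappa_K .$$

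*On the same event $\mathcal G(\check\beta)=\mathcal G(\beta)$, provided $\min_c\sum_{j\in L_k}|\beta_j-c|>r_n$ at every node $k$ where $\beta$ is not constant.*

For example, suppose log-abundances accumulate independent $N(0,1/H)$ increments along the edges of a tree of height $H$. For $b\in\mathcal B$ we then have $\operatorname{Var}(b^\top Z)=H^{-1}\sum_k(\sum_{j\in L_k}b_j)^2$. Keeping only the groups of $b$ and applying Cauchy–Schwarz gives $\kappa_K\ge1/(2KH)$.

A partition with at most $K$ groups is determined by at most $2K-1$ decisions to split or stop. On the event (4), computing $\check\beta$ therefore takes at most $4^K$ linear programs.

## 4 Discussion

Unequal library sizes are often removed by rarefying, a practice criticized by McMurdie and Holmes (2014) for wasting data. Theorem 2 shows how large the loss can be in log-contrast regression. Log-normal libraries permit recovery at the parametric rate, while the same libraries rarefied to any fixed depth do not identify the groups.

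The results have several limits. They assume that depth is independent of the subject and that $\Sigma_U$ is known. The lower bounds allow the law of $e$ to depend on $Z$, and they do not cover the smaller model with independent errors. We have not determined the slower rate that applies when $N$ is unbounded and $J(G)=\infty$. Finally, estimator (2) is built to reach the exact boundary and has large constants, and we have not studied either estimator numerically.

## Supplementary Material

### S1 Proof of Lemma 1

Condition on $(Z,U,e)$ and place read $k$ at time $\Gamma_k$. By the marking theorem, the taxa arrive as independent Poisson processes with rates $\widetilde X_j$. Thus $\mathcal E_j=\widetilde X_j\Gamma_{T_j}$ are independent standard exponential variables, and they are independent of $(Z,U,e)$. Now $Y_j-\widetilde Z_j=\log\mathcal E_p-\log\mathcal E_j$, and $\operatorname{Var}(\log\mathcal E_j)=\pi^2/6$. ∎

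### S2 Proof of Theorem 2(i)

In Steps 1–3 we condition on $N_1,\dots,N_n$. The thresholds are then fixed, and the subjects with their infinite read sequences remain independent and identically distributed. Constants in these steps depend only on $p$, $\nu$ and $\Sigma_U$.

**Step 1: late changes are rare.** Let $\hat x$ be a binomial proportion from $k$ trials with mean $x$. Each of the events $\sqrt{\hat x}\ge\sqrt x+t$ and $\sqrt{\hat x}\le\sqrt x-t$ has probability at most $\exp(-kt^2)$. This follows from Chernoff's bound and the inequality $\mathrm{KL}(x'\|x)\ge(\sqrt{x'}-\sqrt x)^2$ for Bernoulli laws.

For $m>M$, define

$$\mathcal C_m=\{S_{m-1}=1\}\cap\big(\{S_m=0\}\cup\{\max_jT_j>2^m\}\big).$$

This event contains $\{I_m\ne I_{m-1}\}$ and $\{S_m\ne S_{m-1}\}$.

If $\min_j\widetilde X_j^{1/2}\le\rho_m+\delta_m/2=\rho_{m-1}-\delta_m/2$, test $m-1$ is passed with probability at most $\exp(-2^m\delta_m^2/8)$. Otherwise, failure of test $m$ and the event $\{\max_jT_j>2^m\}$ each have probability at most $p\exp(-2^m\delta_m^2/4)$. In both cases,

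$$P(\mathcal C_m\mid Z,U,e)\le2p\exp(-\ell_m-4m). \tag{5}$$

If $I_m\ne I_{m-1}$, then $\max_j T_j\le 2^{m+1}$, so $\|Y\|_\infty\le\log(\Gamma_{2^{m+1}}/\Gamma_1)$. This upper bound is independent of the reads and of $(Z,U,e)$, and its fourth moment is $O(m^4)$. Also $\|A_m\|\le C2^m$ and $\|B_m\|\le C4^m$. Since $16\exp(-4)<1/2$, we obtain

$$E\{(1+y^2)\|\Xi_m\|^2\}\le\begin{cases}C\,16^M,&m=M,\\ C\,2^{-m}\exp(-\ell_m),&m>M.\end{cases} \tag{6}$$

**Step 2: the target is a weighted regression.** Let $f_m(\tilde z)=E(S_m\mid\widetilde Z=\tilde z)$, and put $k=2^{m+1}$. The score for $\tilde z$ from the first $k$ reads of stream 1 is $V_m-E(V_m\mid\tilde z)$. Hence any function $S$ of those reads satisfies

$$\nabla E(S\mid\tilde z)=E(SA_m\mid\tilde z),\qquad\nabla^2E(S\mid\tilde z)=E(SB_m\mid\tilde z). \tag{7}$$

The first identity holds because $V_m'$ is a conditionally independent copy of $V_m$. For the second, differentiate $E(SA_m\mid\tilde z)$ using the joint score of streams 1 and 2, and replace $E(V_m\mid\tilde z)$ by $V_m''$.

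By (5) and (7), $f_m-f_{m-1}$ and its first two derivatives are uniformly $O(4^m\exp(-4m))$. Thus $f_m$ converges uniformly with two derivatives to a function $f$ with bounded first and second derivatives. The value $f(\tilde z)$ is the probability of passing every test.

Applying (7) to $S_{m-1}$ at levels $m$ and $m-1$, and using the conditional independence of stream 4, gives

$$E(I_{m-1}\Psi_m\mid\tilde z)=E(I_{m-1}\Psi_{m-1}\mid\tilde z).$$

The conditional means of the $\Xi_m$ therefore telescope. Write $\mathcal D_ju=\tilde z_ju-(\Sigma_U\nabla u)_j$. Expanding,

$$\mathcal D_j\mathcal D_lf=(\tilde z_j\tilde z_l-\Sigma_{U,jl})f-\tilde z_j(\Sigma_U\nabla f)_l-\tilde z_l(\Sigma_U\nabla f)_j+(\Sigma_U\nabla^2f\,\Sigma_U)_{jl}.$$

Lemma 1 and (7) now give

$$\sum_{m\ge M}E(\Xi_m\mid\tilde z)=\lim_{m\to\infty}E(I_m\Psi_m\mid\tilde z)=\begin{pmatrix}f&(\mathcal D_lf)_l\\(\mathcal D_jf)_j&(\mathcal D_j\mathcal D_lf)_{jl}\end{pmatrix}.$$

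Gaussian integration by parts gives $E(\mathcal D_ju)(z+U)=z_j\,Eu(z+U)$ for $u=f$ and for $u=\mathcal D_lf$. Put $F(z)=Ef(z+U)$ and $\bar Z=(1,Z^\top)^\top$. Given $Z$, the reads are independent of $y$. Using (6) to interchange sums and expectations, we find

$$Q_F:=\sum_mE\,\Xi_m=E\{F(Z)\bar Z\bar Z^\top\},\qquad q_F:=\sum_mE(y\xi_m)=E\{F(Z)\bar Zy\}=Q_F\binom{\alpha}{\beta}.$$

**Step 3: sampling error.** Level $m$ contributes to $\widehat Q-Q_F$ an error whose $L^2$ norm is at most $(E\|\Xi_m\|^2)^{1/2}/\sqrt{n_m\vee1}$. This includes the case $n_m=0$, where the error is the omitted mean. The same argument applies to $\widehat q$. Since $n_m\vee1=n\exp(-\ell_m)$, Minkowski's inequality and (6) yield

$$\big(E\|\widehat Q-Q_F\|^2+E\|\widehat q-q_F\|^2\big)^{1/2}\le Cn^{-1/2}\{1+4^M\exp(\ell_M/2)\}. \tag{8}$$

**Step 4: the weight does not degenerate.** The count $n_m$ is binomial, so

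$$E\exp(\ell_m)\le E\{2n/(n_m+1)\}\le2/\bar G(2^{m+3}).$$

By Markov's inequality and a union bound, with probability at least $1-\varepsilon/2$,

$$\ell_m\le\Lambda(2^{m+3})+m+\log(4/\varepsilon)\qquad\text{for all }m\ge1 .$$

Work on this event. Because $J(G)<\infty$, there is a deterministic sequence $\bar\rho_m\downarrow0$, not depending on $n$, with $\rho_m\le\bar\rho_m$. Hence $M$ is at most a constant $\bar M$, and the right side of (8) is $O(n^{-1/2})$.

Fix $a>0$ and a composition whose parts are all at least $a$. Choose $M'\ge\bar M$ with

$$\bar\rho_{M'}\le\sqrt a/2,\qquad p\sum_{m\ge M'}\exp(-2^ma/4)\le1/2.$$

All tests with $m\ge M'$ are passed with probability at least $1/2$. For $M\le m<M'$, some sequence of reads passes test $m$, because $\lfloor2^m/p\rfloor\ge2^m/(2p)\ge2^m\rho_m^2$. That sequence has probability at least $a^{2^m}$. The tests use disjoint reads, so $f\ge a^{2^{M'}}/2$ at this composition.

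Thus $f$, and hence $F$, is bounded below on each compact set by a positive constant not depending on $n$. Over $\mathcal P(\nu)$, the matrix $E\bar Z\bar Z^\top$ is uniformly positive definite and $E\|Z\|^4$ is bounded. Truncating $Z$ to a large ball shows that $Q_F\succeq cI$, uniformly in $n$ and $P$. The bound on $\widehat\beta$ follows from (8) and Chebyshev's inequality.

Finally, suppose $\|\widehat\beta-\beta\|_\infty\le Cn^{-1/2}$ and $\Delta(\beta)\ge5Cn^{-1/2}$. The fitted range is at most $2Cn^{-1/2}$ at nodes where $\beta$ is constant, and at least $3Cn^{-1/2}$ at all other nodes. Thresholding therefore recovers $\mathcal G(\beta)$. ∎

### S3 Proof of Proposition 3

We first treat one taxon. Under $E_r$, let $N\sim G$ and $W_1\mid N\sim\operatorname{Bin}(N,t)$, where $\log\{t/(1-t)\}=r$. Let $\mathcal A$ be the vector space of functions $u(r)=E_r\phi(N,W_1)$ such that $\int \exp(-Dr^2)E_r\phi^2\,dr<\infty$ for some $D$.

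We use the following classical fact (Koosis, 1988, Chapter III). If $\Phi\not\equiv0$ is bounded and analytic in the upper or lower half-plane, and continuous up to the real line, then

$$\int_{\mathbb R}\frac{\log|\Phi(\omega)|}{1+\omega^2}\,d\omega>-\infty. \tag{9}$$

**Lemma 6.** *Suppose $J(G)=\infty$. If $f_0,g_0,g_1\in\mathcal A$ and $rf_0=g_0+g_1'$ as distributions, then $f_0=0$ almost everywhere.*

*Proof.* Take one $D\ge1$ for all three functions. Substitute $r=2\log|s|$, so that $t=s^2/(1+s^2)$, and regard them as even functions of $s\in\mathbb R\setminus\{0\}$.

Call $H$ a kernel if it is analytic in the upper half-plane, continuous on its closure, and satisfies $|H(s)|\le C\exp(-4D\log^2|s|)$ there. Take the branch of $\log s$ with argument in $[0,\pi]$, and put $H_0(s)=\exp(-5D\log^2s)$. Then $H_0$, $H_0\log s$, $sH_0$ and $(sH_0)'$ are kernels, with value zero at $s=0$.

**Step 1: one-sided Fourier decay.** Let $u=E_r\phi$ be one of the three functions, and let $H$ be a kernel. We claim that for $m\ge1$, $0<v\le1/2$ and $\omega>0$,

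$$\Big|\int_{\mathbb R}uH\exp(i\omega s)\,ds\Big|\le C\exp\{-\Lambda(2^m)/2\}+C\exp(C_1m^2+3\cdot2^mv^2-\omega v), \tag{10}$$

where $C$ and $C_1$ do not depend on $m$, $v$ or $\omega$.

Split $u=u_++u_-$ according to whether $N\ge2^m$ or $N<2^m$. Cauchy–Schwarz gives $|u_+|\le\{\bar G(2^m)E_r\phi^2\}^{1/2}$. It also shows that $\int(E_r\phi^2)^{1/2}\exp(-Dr^2+r/2)\,dr$ is finite. This accounts for the first term of (10).

For $0\le w\le k$, the function $\binom kwt^w(1-t)^{k-w}$ is at most one and has integral $1/(k+1)$ over $[0,1]$. At least half of its integral therefore comes from $\min(t,1-t)\ge1/(4k+4)$. Since $dr/dt\ge1$,

$$\int \exp(-Dr^2)\,P_r(W_1=w\mid N=k)\,dr\ge\frac{\exp\{-D\log^2(4k+4)\}}{2k+2}.$$

The definition of $\mathcal A$ and Cauchy–Schwarz then give

$$\sum_{k<2^m}P(N=k)\max_w|\phi(k,w)|\le C\exp(C_1m^2).$$

The function $u_-$ is a polynomial in $t$, so it is rational in $s$ with poles only at $\pm i$. When $\operatorname{Im}s=v\le1/2$, we have $|1+s^2|^2=(1+|s|^2)^2-4v^2$. Hence

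$$|t|+|1-t|=\frac{1+|s|^2}{|1+s^2|}\le\frac{1+v^2}{1-v^2}\le \exp(3v^2).$$

By the binomial theorem, $|u_-(s)|\le C\exp(C_1m^2+3\cdot2^mv^2)$ throughout the strip $0\le\operatorname{Im}s\le v$. The kernel is bounded and decays faster than every power at infinity. Shifting the contour to $\operatorname{Im}s=v$ gives the second term of (10).

**Step 2: the logarithm isolates a half-line.** Define

$$\Phi(\omega)=\int_{-\infty}^0f_0H_0\exp(i\omega s)\,ds .$$

On the real line, $2\log s=r+2\pi i\,1\{s<0\}$ and $d/dr=(s/2)\,d/ds$. Using $rf_0=g_0+g_1'$ on each half-line gives

$$2\pi i\,\Phi(\omega)=\int_{\mathbb R}\Big[2f_0H_0\log s-g_0H_0+\tfrac12g_1\{(sH_0)'+i\omega sH_0\}\Big]\exp(i\omega s)\,ds .$$

To justify the integration by parts, insert a smooth cutoff in $r/R$ and let $R\to\infty$. Dominated convergence applies because each of the three functions is integrable against every kernel. Consequently, $|\Phi(\omega)|$ is at most $C(1+\omega)$ times the right side of (10).

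**Step 3: the logarithmic integral diverges.** Put

$$\lambda_m=\min\{\Lambda(2^m),2^m\},\qquad a_m=\lambda_m+C_1m^2,\qquad\omega_m=4\sqrt{2^ma_m}.$$

Take $v=\frac13\sqrt{a_m/2^m}$, which is at most $1/2$ for large $m$. For $\omega\ge\omega_m$, the second exponent in (10) is at most $C_1m^2+a_m/3-4a_m/3=-\lambda_m$. Hence

$$|\Phi(\omega)|\le C(1+\omega)\exp(-\lambda_m/2),\qquad\omega\ge\omega_m .$$

Since $\omega_{m+1}\ge\sqrt2\,\omega_m$,

$$\int_{\omega_m}^{\omega_{m+1}}\frac{\lambda_m}{1+\omega^2}\,d\omega\ \ge\ \frac{c\lambda_m}{\sqrt{2^ma_m}}\ \ge\ c\,\frac{\sqrt{\lambda_m}-\sqrt{C_1}\,m}{2^{m/2}} .$$

The sum over $m$ diverges because $J(G)=\infty$. The factor $1+\omega$ has a finite logarithmic integral, so the integral in (9) equals $-\infty$.

Because $f_0H_0$ is integrable, $\Phi$ is bounded and analytic in the lower half-plane and continuous up to the real line. Thus $\Phi\equiv0$. Fourier uniqueness gives $f_0=0$ for almost every $s<0$, and hence for almost every $r$. ∎

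*Proof of Proposition 3.* Let $f(\tilde z)=E(\phi_1\mid\widetilde Z=\tilde z)$ and $g(\tilde z)=E(\phi_0\mid\widetilde Z=\tilde z)$. Put $\gamma(z)=\exp(-D\|z\|^2)$ and $\tilde\gamma(\tilde z)=E\gamma(\tilde z-U)$. Then $\tilde\gamma$ is a Gaussian function with $\tilde\gamma\ge c\gamma$, and

$$\int\tilde\gamma(\tilde z)\,E(\phi_0^2+\phi_1^2\mid\widetilde Z=\tilde z)\,d\tilde z<\infty. \tag{11}$$

We first remove $U$. For $a\in\mathbb R^{p-1}$, Gaussian conditioning gives

$$\chi_a(\tilde z):=E\big[\gamma(\tilde z-U)\exp\{ia^\top(\tilde z-U)\}\big]=c_a\,\tilde\gamma(\tilde z)\exp\{ia^\top(I+2D\Sigma_U)^{-1}\tilde z\},$$

with $c_a\ne0$. Multiply the hypothesis $Eg(z+U)=\beta^\top z\,Ef(z+U)$ by $\gamma(z)\exp(ia^\top z)$ and integrate. Fubini's theorem and Gaussian integration by parts give

$$\int g\chi_a=\int f\,\{(\beta^\top\tilde z)\chi_a+\beta^\top\Sigma_U\nabla\chi_a\}.$$

By (11), the distribution $\tilde\gamma\,\{g-(\beta^\top\tilde z)f+\beta^\top\Sigma_U\nabla f\}$ is an integrable function plus a derivative of an integrable function. The last display says that its Fourier transform vanishes. Therefore

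$$(\beta^\top\tilde z)f=g+\beta^\top\Sigma_U\nabla f\qquad\text{as distributions.} \tag{12}$$

Next we reduce to one taxon. Relabel the first $p-1$ taxa so that $\beta_1\ne0$, and use the coordinates

$$\zeta=(\tilde z_2,\dots,\tilde z_{p-1}),\qquad r=\tilde z_1-\log\Big\{1+\sum_{j=2}^{p-1}\exp(\tilde z_j)\Big\}.$$

The Jacobian is one, and $r$ is the logit of $\widetilde X_1$. Given $(N,W_1)$, the law of the remaining counts depends only on $\zeta$.

For a smooth compactly supported $\psi$, put $f_\psi(r)=\int f(r,\zeta)\psi(\zeta)\,d\zeta$. This is the expectation under $E_r$ of the statistic $\int E(\phi_1\mid N,W_1,\zeta)\psi(\zeta)\,d\zeta$. On the support of $\psi$ we have $\|\tilde z\|^2\le2r^2+C$. Jensen's inequality and (11) thus show that $f_\psi\in\mathcal A$, and likewise $g_\psi\in\mathcal A$.

In the new coordinates, $\beta^\top\tilde z=\beta_1r+c_1(\zeta)$ and $\beta^\top\Sigma_U\nabla=c_2(\zeta)\partial_r+c_3^\top\nabla_\zeta$. Here $c_1$ and $c_2$ are smooth and $c_3$ is constant. Testing (12) against $\psi$ gives

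$$\beta_1rf_\psi=g_\psi-f_{c_1\psi}-f_{c_3^\top\nabla\psi}+(f_{c_2\psi})' .$$

By Lemma 6, $f_\psi=0$ for every $\psi$. Hence $f=0$ almost everywhere, and so $Ef(z+U)=0$ for almost every $z$. ∎

### S4 Proofs of Proposition 4 and Theorem 2(ii)–(iii)

*Proof of Proposition 4.* Work under $P_\beta$, and write $O=(y,W)$. Let $\mathcal H$ be the space of bounded functions $h(Z,e)$ with $Eh=0$ and $E(eh\mid Z)=0$. For $h\in\mathcal H$ and large $n$, the measure $(1+n^{-1/2}h)P_\beta$ is a probability law satisfying (1) with the same coefficient.

Put $\sigma=e\,\theta^\top Z$. We claim that $E(\sigma\mid O)$ lies in the $L^2$ closure of $\{E(h\mid O):h\in\mathcal H\}$. All these variables are centered. It therefore suffices to show that every centered $\phi(O)\in L^2$ orthogonal to $\mathcal H$ is orthogonal to $\sigma$.

Let $\bar\phi=E(\phi\mid Z,e)$ and $\chi=\operatorname{sign}(e)/E|e|$. For each bounded $h_0(Z,e)$, the function

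$$h_0-Eh_0-\chi\,E(eh_0\mid Z)$$

belongs to $\mathcal H$. Orthogonality gives $E[h_0\{\bar\phi-eF(Z)\}]=0$, where $F(Z)=E(\bar\phi\chi\mid Z)$. Hence $\bar\phi=F(Z)(y-\beta^\top Z)$.

Define

$$\phi_1(W)=\frac32\int_{-1}^1y\,\phi(y,W)\,dy,\qquad\phi_0(W)=-\frac12\int_{-1}^1\phi(y,W)\,dy .$$

On $|y|\le1$, the density of $(Z,y)$ is at least $c\exp(-D\|z\|^2)$ for some $c,D>0$. Also $W$ is independent of $y$ given $Z$. The integrability condition of Proposition 3 follows, and

$$E(\phi_1\mid Z)=F(Z),\qquad E(\phi_0\mid Z)=F(Z)\,\beta^\top Z .$$

That proposition gives $F=0$. Thus $E(\phi\sigma)=E(\bar\phi\sigma)=0$, which proves the claim.

Given $\eta_0>0$, choose $h\in\mathcal H$ with $\|E(\sigma-h\mid O)\|_2\le\eta_0$. Since $\sigma$ and $(\theta^\top Z)^2$ are sub-exponential,

$$\frac{dP_{\beta+\theta/\sqrt n}}{dP_\beta}=\exp\Big\{\frac\sigma{\sqrt n}-\frac{(\theta^\top Z)^2}{2n}\Big\}=1+\frac\sigma{\sqrt n}+O_{L^2}(n^{-1}).$$

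Likelihood ratios for $O$ are conditional expectations of those for $(Z,y)$. For large $n$, the ratio of $P_n'$ to $P_\beta$ is at least $1/2$. The chi-squared divergence of $P_{\beta+\theta/\sqrt n}$ from $P_n'$, for one copy of $O$, is therefore at most $2\{\eta_0+o(1)\}^2/n$. For $n$ copies it is at most $\exp(2\eta_0^2)-1+o(1)$. Taking $\eta_0$ small proves the proposition. ∎

*Proof of Theorem 2(ii).* Choose a non-root internal node $k$ whose children are all leaves, and let $j,l$ be two of them. Set

$$\beta=\mathbf 1_{L_k}-\frac{|L_k|}{p}\mathbf 1,\qquad\theta_0=\mathbf 1_{\{j\}}-\mathbf 1_{\{l\}} .$$

The set $L_k$ is a group of $\beta$ but not of $\beta+t\theta_0$ for $t>0$. Moreover $\Delta(\beta)=1$, and $\Delta(\beta+t\theta_0)=2t$ for small $t>0$.

Apply Proposition 4 with $Z\sim N(0,I)$ and $\theta=L\theta_0$. The ratio $dP_n'/dP_\beta$ tends uniformly to one. In particular, under $P_n'$ the conditional law of $e$ is centered and eventually has density at most twice the standard normal density. Both laws therefore lie in $\mathcal P(\nu)$ for large $n$, with $\nu$ depending only on $p$. Le Cam's two-point bound gives $R_n(Ln^{-1/2};\nu)\ge(1-\eta)/2$ for large $n$. Since $\eta$ is arbitrary, the result follows. ∎

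*Proof of Theorem 2(iii).* Suppose $N$ is unbounded. The observed law determines $Eu(\widetilde X)$ and $E\{yu(\widetilde X)\}$ for every polynomial $u$. It thus determines the law of $\widetilde Z$ and the signed measure $E(y;\widetilde Z\in\cdot)$. Dividing their Fourier transforms by that of $U$ determines the same objects for $Z$. These determine $\beta=\operatorname{Cov}(Z)^{-1}\operatorname{Cov}(Z,y)$.

Now suppose $N$ is bounded. The functions $z\mapsto E\{\phi(W)\mid Z=z\}$ form a finite-dimensional space of continuous functions containing the constants. Let $(u_a)$ be a basis, and take $\beta,\theta_0$ as above. By Proposition 3, the functions $u_a(z)$ and $u_a(z)\beta^\top z$ are linearly independent on $\mathbb R^{p-1}$. They are therefore linearly independent on some large cube.

Let $Z$ be uniform on this cube. Let $y\in\{-R,R\}$ have conditional mean $\beta^\top Z$, with $R$ large. The law of $(y,W)$ is determined by the numbers $Eu_a(Z)$ and $E\{yu_a(Z)\}$.

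Put $\beta'=\beta+t\theta_0$. For small $t$, the Gram matrix of the functions $u_a$ and $u_a\beta'^\top z$ has a bounded inverse. Hence some linear combination $h$ of them, of size $O(t)$ on the cube, satisfies

$$E(hu_a)=0,\qquad E(hu_a\,\beta'^\top Z)=-t\,E(u_a\,\theta_0^\top Z)\qquad\text{for all }a.$$

Fix a small $t>0$. Multiply the density of $Z$ by $1+h$, and give $y\in\{-R,R\}$ the conditional mean $\beta'^\top Z$. The observed law is unchanged, but the groups differ. Both laws belong to some $\mathcal P(\nu)$, so $R_n(2t;\nu)\ge1/2$ for all $n$. ∎

### S5 Proof of Theorem 5

Constants depend only on $\nu$. With $\widetilde Z_p=0$,

$$(p\widetilde X_j)^{-1}=p^{-1}\sum_l\exp(\widetilde Z_l-\widetilde Z_j).$$

By Jensen's inequality and (3), this variable has a bounded moment of order $2\nu$. Given $\widetilde X$, the time $T_j$ is geometric with mean $1/\widetilde X_j$. Hence

$$E\,\bar G(T_{jl})^{-2}\le3\nu^2\max_jE(1+T_j/p)^{2\nu}\le C.$$

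The library size is independent of all other variables, including the infinite read sequence. For any integrable function $V$ of $(Y,y)$,

$$E(w_{jl}V)=EV,\qquad E(w_{jl}V)^2=E\{V^2/\bar G(T_{jl})\}\le C(EV^4)^{1/2}.$$

The weighted products in Section 3.4 are observable. By Lemma 1 and (3), they have the required means and bounded variances.

A median of $k\le n$ block means has error at most $C\sqrt{k/n}$ with probability at least $1-\exp(-k/8)$. This follows from Chebyshev's inequality within blocks and Hoeffding's inequality across blocks. We estimate at most $p^2$ means with $k=\lceil40\log p\rceil$, and all the target means are bounded. Since

$$\operatorname{Cov}(Y)=\operatorname{Cov}(Z)+\Sigma_U+\Sigma_R,\qquad\operatorname{Cov}(Y,y)=\operatorname{Cov}(Z,y),$$

a union bound proves (4).

Work on that event, and write $Q=\operatorname{Cov}(Z)$, so that $\operatorname{Cov}(Z,y)=Q\beta$. The vector $\beta$ is feasible, and hence $|\mathcal G(\check\beta)|\le|\mathcal G(\beta)|\le K$. Any two sets $L_k$ are nested or disjoint, so $b=\check\beta-\beta$ has at most $2K$ groups. Feasibility of $\check\beta$ and (4) give $\|Qb\|_\infty\le2(1+B)\epsilon_n$. Therefore

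$$\kappa_K\|b\|_1^2\le b^\top Qb\le2(1+B)\epsilon_n\|b\|_1,$$

which gives $\|b\|_1\le r_n$.

Under the separation condition, $\check\beta$ cannot be constant at a node where $\beta$ is not. Thus $\mathcal G(\check\beta)$ refines $\mathcal G(\beta)$. It has no more groups than $\mathcal G(\beta)$, so the two partitions are equal. ∎
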